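\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\title{Exact Order Barriers for Splitting Likelihoods in\\ Second-order Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strang splitting scheme for a second-order stochastic differential equation has an explicit likelihood because each step consists of one Gaussian variable placed between two deterministic maps. We determine how accurate such a scheme can be when the maps are arbitrary. Accuracy is measured by the mean squared Hellinger distance to the true transition law over a step $h$. For a scalar position and a nonlinear force, the smallest error is asymptotic to $ch^3$, $ch^5$ or $ch^7$, according as the friction is nonlinear, position-dependent or constant. We compute $c$ and construct explicit schemes that attain it. The best Strang schemes have errors of order $h^2$, $h^2$ and $h^3$. The seventh-order result holds in every dimension. In dimension two or more, a curvature obstruction lowers the other two exponents to $2$ and $4$, unless the force solves an explicit overdetermined system. For the Kramers oscillator, the law of $N$ observations can be matched in total variation within this class if and only if $Nh^7\to0$, whereas Strang splitting needs $Nh^3\to0$.
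\end{abstract}

\section{Introduction}

A particle with inertia, moving under a force and random perturbations, is described by the second-order stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=V_t\dif t,\qquad \mathrm{d}V_t=F(X_t,V_t)\dif t+\Sigma\dif W_t.
\end{equation}
Here $X_t,V_t\in\R^d$, $W$ is a Wiener process and $\Sigma$ is invertible. The transition law $P_h(y,\cdot)$ of $Y=(X,V)$ is rarely known, so likelihood inference from discrete observations relies on an approximation.

\citet{PSD25} use the Strang splitting (SS) scheme. They write $F=A_x(x-x^\star)+A_vv+\mathbf N(x,v)$ and place one step of the linear SDE between two half steps of the flow of $(0,\mathbf N)$. The result has the form
\begin{equation}\label{eq:sg}
Y_{k+1}=\Psi\big(M(Y_k)+\xi_k\big),\qquad \xi_k\overset{\text{i.i.d.}}{\sim}\mathcal N_{2d}(0,\Omega).
\end{equation}
Its density follows from a change of variables, and a single covariance matrix serves all observations. In their discussion, they observe that a second stochastic substep would destroy the explicit density, while further deterministic substeps would preserve it.

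This raises the question that we answer here. \emph{If $M$, $\Psi$ and $\Omega$ may be chosen freely, how close can \eqref{eq:sg} come to the true transition law?} We call \eqref{eq:sg} a single-Gaussian (SG) scheme.

\subsection*{Literature review}

Splitting likelihoods were introduced for elliptic SDEs by \citet{PSD24}. \citet{PSD25} extended them to \eqref{eq:sde} and proved asymptotic normality of the resulting estimators when $Nh^2\to0$. Multiplicative noise is treated by \citet{PSD26} and \citet{FST26}.

The closest work is \citet{JCD26}, who ask which linear part makes the SS scheme best. For scalar elliptic equations they compute the leading errors of its mean and variance, and they compare choices by simulation. They also allow the linear part to change with each observation, which in general leaves the class \eqref{eq:sg}. \citet{AS18} show that splitting integrators for general SDEs have weak order at most two. Both results concern compositions of the flows of a split equation, and neither gives a bound for arbitrary maps in \eqref{eq:sg}.

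Gaussian approximations are used by \citet{Kessler}, \citet{Melnykova} and \citet{GY21}. \citet{IB25} expand hypoelliptic transition densities to any order by multiplying a Gaussian density by polynomial corrections, and \citet{IB23} give estimators under $Nh^q\to0$ for any $q$. These corrections are not of the form \eqref{eq:sg}. Our Lemma~\ref{lem:law} is a first-order expansion of the same kind, proved in the norm that we need.

Transforming a family of laws into a Gaussian location family is a classical problem. \citet{Efron} studied the conflict between normalization and variance stabilization for real variables and monotone transformations. \citet{Holland} showed that covariance stabilization in several dimensions requires an integrability condition. Our two obstructions are quantitative versions of these phenomena. The cubic form in our constant is the leading term of the skewness tensor of information geometry \citep{Amari}. Improving an integrator by a change of variables is known as processing \citep{BCM}. The comparison of a diffusion with a scheme through the law of a whole sample is familiar from work on asymptotic equivalence, such as \citet{GL14}.

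\subsection*{Approach}

The lower bounds use two properties of a Gaussian location family that survive every injective transformation. First, any two of its members are exchanged by a reflection. Second, the distances between its members are those of points in $\R^{2d}$. The family $P_h(y,\cdot)$ violates both properties slightly, and we measure the violations on the natural scales $h^{3/2}$ for position and $h^{1/2}$ for velocity. No regularity of $M$ or $\Psi$ is needed. For the upper bounds, we construct changes of variables that make the conditional covariance constant to high order. Unlike the SS flow, they move the position as well as the velocity.

\subsection*{Main results}

Table~\ref{tab} summarizes the orders. Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound for all SG schemes, with an explicit constant.
\item We construct schemes that attain this constant for every nonlinear force when $d=1$, and for every nonlinear force with constant friction in any dimension.
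\item We find a second obstruction when $d\ge2$. For friction that is nonlinear in the velocity, it can make the order of the SS scheme optimal.
\item We find the sharp sampling condition under which an SG scheme can reproduce the law of the observations, in the cases covered by item 2.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Force & Best SS & Best SG, $d=1$ & Best SG, $d\ge2$\\
\midrule
not affine in $v$ & $h^2$ & $h^3$ & $h^2$ $(*)$\\
$a(x)v+G(x)$, $a$ not constant & $h^2$ & $h^5$ & $h^4$ $(*)$\\
$Av+G(x)$, $G$ not affine & $h^3$ & $h^7$ & $h^7$\\
\bottomrule
\end{tabular}
\caption{Exact order of the mean squared Hellinger error of one step. The entries $(*)$ hold under the nondegeneracy conditions of Theorem~\ref{thm:curv}.}\label{tab}
\end{table}

\subsection*{Outline}

Section~\ref{sec:setup} defines the error and the new schemes. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:kramers} applies them to the Kramers oscillator. Section~\ref{sec:tech} collects the expansions on which they rest. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the scope and conclude. All proofs are in the Appendix.

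\subsection*{Notation}

We write $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$, and $\TV$ for the total variation distance. The standard unit vectors are $e_i$. The centered Gaussian density with precision matrix $K$ is $\varphi_K$, and $\gamma=\mathcal N_{2d}(0,I)$. A homogeneous polynomial is identified with its symmetric tensor, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius product and norm. For such a polynomial $S$ of degree $k\in\{2,3\}$, let $\wick{S}=S-\frac12\tr D^2S$ be the corresponding Hermite polynomial. Under $\gamma$ it is orthogonal to all polynomials of lower degree, and $\E_\gamma[\wick{S}\wick{S'}]=k!\langle S,S'\rangle$. Time integrals without limits are over $t\in[0,1]$, and $s=t-\frac12$.

\section{Problem setup}\label{sec:setup}

The substitution $(x,v)\mapsto(\Sigma^{-1}x,\Sigma^{-1}v)$ preserves Hellinger distances and the class \eqref{eq:sg}. We therefore take $\Sigma=I$. Formulas for general $\Sigma$ follow on replacing $F$ by $\Sigma^{-1}F(\Sigma x,\Sigma v)$.

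\subsection{Assumptions}

Let $\nu$ be the law of the starting point.
\begin{itemize}
\item[(A1)] $F$ is smooth and not affine, $F$ and all its derivatives grow at most polynomially, and \eqref{eq:sde} does not explode.
\item[(A2)] $\nu$ has moments of all orders and a continuous positive density, also written $\nu$.
\item[(A3)] $\nu$ is invariant and ergodic for \eqref{eq:sde}.
\end{itemize}
Assumptions (A1) and (A2) are in force throughout. Assumption (A3) is needed only for statements about a whole sample.

\subsection{Single-Gaussian schemes}

\begin{definition}
An SG scheme is the transition kernel $Q$ of \eqref{eq:sg}, where $M,\Psi:\R^{2d}\to\R^{2d}$ are Borel, $\Psi$ is injective and $\Omega$ is positive definite. All three may depend on $h$, $F$ and $\nu$. We put
\[
\Err_h(Q)=\int H^2\big(P_h(y,\cdot),Q(y,\cdot)\big)\,\nu(\mathrm dy),\qquad \Err_h^*=\inf_{Q\text{ an SG scheme}}\Err_h(Q).
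\]
\end{definition}

\subsection{The index and the cubic form}

Let $a=D_vF$ and $\omega=(a-a^\top)/2$. We define an index $p$, and a symmetric bilinear map $B_y$ acting on paths $c,\tilde c$ in $\R^d$, as follows. All derivatives of $F$ are taken at $y$.
\[
\begin{array}{lll}
p=3 & \text{if } D_v^2F\not\equiv0, & B_y[c,\tilde c]=D_v^2F[c',\tilde c'],\\[2pt]
p=5 & \text{if } F=a(x)v+G(x),\ a\text{ not constant}, & B_y[c,\tilde c]=a'[c]\tilde c'+a'[\tilde c]c',\\[2pt]
p=7 & \text{if } F=Av+G(x), & B_y[c,\tilde c]=D^2G[c,\tilde c].
\end{array}
\]
Here $a'[c]$ is the derivative of the matrix $a$ in the direction $c$. Throughout, $\eps=h^{p/2}$.

We write points of $\R^{2d}$ as $z=(\sqrt{12}\,\alpha,\beta)$ and associate with them the paths
\[
c_z(t)=(3t^2-2t^3)\alpha+\tfrac12t^2\beta,\qquad \ell_z(t)=\alpha+s\beta.
\]
They have the same position and velocity at $t=1$. Moreover, $c_z''=\beta-12s\alpha$ and $\int|c_z''|^2=|z|^2$. Define
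\begin{equation}\label{eq:T}
T_y(z)=6\int c_z''\cdot B_y[c_z,\ell_z-c_z]\dif t,\qquad c(F)=\frac1{96}\int\|T_y\|^2\,\nu(\mathrm dy).
\end{equation}

\subsection{The optimal schemes}\label{sec:schemes}

We use the coordinates $\zeta=(m,v)=\tau_h(x,v):=(x-hv/2,v)$ and the scaling matrix $\Lambda=\diag(h^{3/2}I/\sqrt{12},\,h^{1/2}I)$. We define a map $\Theta=(\Theta_1,\Theta_2)$ in three cases, with all coefficients evaluated at $(m,v)$.

\medskip\noindent\textbf{Case (a): $p=7$.} With the matrices $g=DG$ and $\dot g=D^2G[v,\cdot]$, put
\begin{equation}\label{eq:Th7}
\begin{aligned}
\Theta_1&=m+\frac{h^2}{10}G+\frac{h^3}{24}(gv+AG)+h^4\Big(\frac{3\dot g+\dot g^\top}{360}+\frac{n_1}{24}\Big)v,\\
\Theta_2&=v-\frac h2G-\frac{h^2}{30}(4g+g^\top)v-h^3\Big(\frac{\dot g}{48}-\frac{n_2}2\Big)v.
\end{aligned}
\end{equation}
The matrices $n_1,n_2$ are bilinear in $A$ and $g$ and are defined by \eqref{eq:n12}. For $d=1$ they are $n_1=0$ and $n_2=-Ag/12$.

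\medskip\noindent\textbf{Case (b): $p=5$ and $d=1$.} Put
\begin{equation}\label{eq:Th5}
\begin{aligned}
\Theta_1&=m+h^2\Big(\frac{3av}{20}+\frac G{10}-\frac{17}{200}\int_0^ma^2\Big)+h^3\Big(\frac{a'v^2}{24}-\frac{a^2v}{30}\Big),\\
\Theta_2&=v-\frac95\int_0^ma-\frac h2av-h^2\Big(\frac{a'v^2}8+\frac{7a^2v}{75}+\frac{G'v}6\Big).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Case (c): $p=3$ and $D_v\omega\equiv0$.} Put
\begin{equation}\label{eq:Th3}
\Theta_1=m+\frac{h^2}6\omega v,\qquad \Theta_2=v-\frac h2F.
\end{equation}
For $d=1$ we have $\omega=0$, so the three cases are exhaustive.

In each case $\Theta=\Theta^0\circ(\mathrm{id}+hr_h)$. Here $\Theta^0$ is the identity or the shear obtained by setting $h=0$ in \eqref{eq:Th5}, and $r_h$ and $Dr_h$ grow polynomially, uniformly in $h$. Fix a small $\kappa>0$. Multiply $r_h$ by $\chi(h^\kappa\zeta)$, where $\chi$ is smooth, compactly supported and equal to one on the ball of radius two. For small $h$ the perturbation then has Lipschitz constant less than one, so $\Theta$ becomes a global diffeomorphism.

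Put $\theta_\zeta(z)=\Lambda^{-1}(\Theta(\zeta+\Lambda z)-\Theta(\zeta))$ and $\Gamma_\zeta=\lim_{h\to0}\eps^{-1}D^2\theta_\zeta(0)$. With $u^0_t=\int_0^tW_r\dif r$, define a linear form $l_\zeta$ and a vector $\mu^*_\zeta$ by
\begin{equation}\label{eq:mu}
l_\zeta(z)=\frac12\int c_z''\cdot\E B_\zeta[u^0,u^0]\dif t,\qquad
\mu_\zeta^*\cdot z=l_\zeta(z)+\frac12\sum_{i=1}^{2d}z\cdot\Gamma_\zeta[e_i,e_i].
\end{equation}
Let $\zeta_h(y)$ be the image under $\tau_h$ of the noiseless solution at time $h$ started from $y$. Let $\hat\zeta=\hat\zeta_h(y)$ be its Taylor polynomial of degree five in $h$. The scheme $Q_h^*$ is given by
\[
\Psi=\tau_h^{-1}\circ\Theta^{-1},\qquad M(y)=\Theta(\hat\zeta)+\eps\Lambda\mu^*_{\hat\zeta}.
\]
In case (a), $\Omega$ is the covariance of $\tau_h(Y_h)$ given $Y_0$ for the linear force $Av$. In cases (b) and (c), $\Omega=\Lambda^2$. Up to a constant, minus twice the log-likelihood of observations $Y_0,Y_h,\dots,Y_{Nh}$ is
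\begin{equation}\label{eq:obj}
\sum_{k=1}^N\Big(\log\det\Omega+Z_k\cdot\Omega^{-1}Z_k-2\log\det D\Theta(\tau_hY_{kh})\Big),\qquad Z_k=\Theta(\tau_hY_{kh})-M(Y_{(k-1)h}).
\end{equation}
Evaluating it does not require inverting $\Theta$.

\section{Main results}\label{sec:main}

The first two theorems give the barrier and show that it is attained.

\begin{theorem}[Lower bound]\label{thm:lower}
In every dimension, $\liminf_{h\to0}h^{-p}\Err_h^*\ge c(F)$. The constant $c(F)$ is positive if $d=1$ or $p\in\{3,7\}$.
\end{theorem}

\begin{theorem}[Optimal schemes]\label{thm:upper}
In cases (a), (b) and (c), $\Err_h(Q_h^*)=c(F)h^p+O(h^{p+1/2})$, and hence $\Err_h^*\sim c(F)h^p$. In particular, for $d=1$ and $\Sigma=\sigma$,
\[
\Err_h^*\sim\frac{\sigma^2h^3}{96}\int F_{vv}^2\dif\nu,\qquad
\Err_h^*\sim\frac{73\,\sigma^2h^5}{117600}\int F_{xv}^2\dif\nu,\qquad
\Err_h^*\sim\frac{\sigma^2h^7}{28800}\int F_{xx}^2\dif\nu
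\]
for $p=3$, $5$ and $7$, respectively.
\end{theorem}

The restrictions in cases (b) and (c) cannot be dropped. For $p=5$, define symmetric matrices $C^1(x),\dots,C^d(x)$ by
\[
\alpha\cdot C^l\alpha=\alpha\cdot a'[\alpha]e_l+5e_l\cdot a'[\alpha]\alpha+3\alpha\cdot a'[e_l]\alpha.
\]

\begin{theorem}[Curvature obstruction]\label{thm:curv}
If $p\in\{3,5\}$, then $\Err_h^*=O(h^{p-1})$. Moreover, $\liminf_{h\to0}h^{1-p}\Err_h^*>0$ if either
\begin{itemize}
\item[(i)] $p=3$ and $D_v^2\omega\not\equiv0$, or
\item[(ii)] $p=5$ and $\partial_iC^l_{jk}\not\equiv\partial_jC^l_{ik}$ for some indices $i,j,k,l$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition (i) holds for the cubic drag $F=-|v|^2Av+G(x)$ when $A$ is symmetric and not a multiple of $I$. For scalar friction $a=\lambda(x)I$ we have $C^l_{jk}=3(\delta_{lj}\partial_k\lambda+\delta_{lk}\partial_j\lambda+\delta_{jk}\partial_l\lambda)$. For $i\ne j$, the choices $k=l=j$ and $(k,l)=(i,j)$ give the differences $6\partial_i\partial_j\lambda$ and $3(\partial_i^2\lambda-\partial_j^2\lambda)$. Thus (ii) holds unless the Hessian of $\lambda$ is everywhere a multiple of $I$.
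\end{remark}

We next pass from one step to a sample. Let $P^N$ be the law of $(Y_0,Y_h,\dots,Y_{Nh})$ with $Y_0\sim\nu$. Let $Q^N$ be the law of the chain with kernel $Q$ and the same initial law.

\begin{theorem}[Sharp sampling condition]\label{thm:sample}
Assume (A3) and one of the cases (a), (b) and (c). Let $h\to0$ and $Nh\to\infty$. There are constants $c,C>0$ such that, for every sequence $Q_h$ of SG schemes,
\[
\TV\big(P^N,(Q_h^*)^N\big)\le C\sqrt{Nh^p},\qquad \TV(P^N,Q_h^N)\ge1-e^{-cNh^p}-o(1).
\]
Hence the distance can be made to vanish if and only if $Nh^p\to0$.
\end{theorem}

\begin{remark}
The constant $C$ depends only on growth bounds for $F$ and its derivatives and on moments of $\nu$. If these are uniform over a parametric family and $Nh^p\to0$, the diffusion and the scheme define asymptotically equivalent experiments, with no randomization of the data. For any prior, the expected total variation distance between the two posteriors is then at most $2C\sqrt{Nh^p}$.
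\end{remark}

Finally, we compute the errors of the usual approximations.

\begin{proposition}\label{prop:compare}
Fix $A_x,A_v,x^\star$ such that the SS scheme is defined, and let $n=D_v\mathbf N$.
\begin{itemize}
\item[(i)] $\Err_h(\mathrm{SS})=\frac{h^2}{48}\int\|2n+n^\top\|^2\dif\nu+O(h^{5/2})$, and the integral is positive unless $n\equiv0$.
\item[(ii)] If $n\equiv0$, then $\Err_h(\mathrm{SS})=\frac{h^3}{48}\int|2D_x\mathbf N\,v-A_v\mathbf N|^2\dif\nu+O(h^{7/2})$, and the integral is positive.
\item[(iii)] Let $d=1$ and $p=7$. If $Q_h(y,\cdot)$ is Gaussian, with mean and covariance depending arbitrarily on $y$, then $\liminf h^{-7}\Err_h(Q_h)\ge\frac{139}3\,c(F)$.
\end{itemize}
\end{proposition}

\section{Application to the Kramers oscillator}\label{sec:kramers}

Let $d=1$, $\Sigma=\sigma$ and $F=-\eta v+G(x)$, where $G(x)=a_0x-bx^3$ and $\eta,a_0,b>0$. The unique invariant law has density proportional to $\exp(-\eta(v^2-a_0x^2+bx^4/2)/\sigma^2)$ \citep[Section~2.1]{PSD25}. Thus (A1)--(A3) hold and $p=7$. The optimal scheme uses the polynomials
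\begin{align*}
\Theta_1&=m+\frac{h^2}{10}G+\frac{h^3}{24}(G'v-\eta G)+\frac{h^4}{90}G''v^2,\\
\Theta_2&=v-\frac h2G-\frac{h^2}6G'v+\frac{h^3}{48}(2\eta G'v-G''v^2),
\end{align*}
evaluated at $m=x-hv/2$. Formula \eqref{eq:mu} gives $M=\Theta(\hat\zeta)+(\sigma^2h^5G''/360,\,0)$. By Theorem~\ref{thm:upper},
\[
\Err_h^*\sim\frac{\sigma^2b^2\,\E X^2}{800}\,h^7.
\]

For the SS scheme, any choice $A_v\neq-\eta$ gives an error of order $h^2$. Take $A_v=-\eta$. Since $V$ is centered, independent of $X$ and of variance $\sigma^2/(2\eta)$, Proposition~\ref{prop:compare} gives
\[
\lim_{h\to0}h^{-3}\Err_h(\mathrm{SS})=\frac{\E\,\mathbf N'(X)^2}{24\eta}+\frac{\eta^2\,\E\,\mathbf N(X)^2}{48\sigma^2}\ge\frac{3b^2}{8\eta}\operatorname{Var}(X^2).
\]
\citet{PSD25} choose $x^\star$ according to the sign of the starting position. This changes $\mathbf N$ by a constant, which can be absorbed into $M$, so their scheme is an SG scheme. The last display applies to it, because Proposition~\ref{prop:compare} is proved for each starting point separately.

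The proof of Theorem~\ref{thm:sample} also shows that these SS schemes reproduce the sample law exactly when $Nh^3\to0$. The objective function \eqref{eq:obj} has the same structure as theirs and does so when $Nh^7\to0$. Its error is asymptotically more than $46$ times smaller than that of any Gaussian kernel, even one whose covariance is recomputed at every observation.

\section{Technical results}\label{sec:tech}

For a quantity depending on $\zeta$, the symbol $O(h^r)$ means a bound $Ch^r(1+|\zeta|)^C$, valid for $|\zeta|\le h^{-\kappa}$ and small $h$. Only finitely many derivatives of $F$ occur, and $\kappa$ is chosen small relative to their growth exponents.

We label the starting point $y$ by $\zeta=\zeta_h(y)=y+O(h)$. This change of variables tends to the identity in $C^1$ on compact sets. Let $P_\zeta$ and $Q_\zeta$ be the images of $P_h(y,\cdot)$ and $Q(y,\cdot)$ under $y'\mapsto\Lambda^{-1}(\tau_hy'-\zeta)$, and put $\rho(\zeta)=H(P_\zeta,Q_\zeta)$.

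\subsection{Transition law}

Let $a_t$ and $g_t$ be $D_vF$ and $D_xF$ at time $ht$ along the noiseless path from $y$. Define the symmetric matrix $K_\zeta$ by
\begin{equation}\label{eq:K}
z\cdot K_\zeta z=\min_c\int|\mathcal Lc|^2\dif t,\qquad \mathcal Lc=c''-ha_tc'-h^2g_tc,
\end{equation}
where $c$ ranges over the paths with the same values and first derivatives as $c_z$ at $0$ and $1$. Put
\[
S_\zeta(z)=\frac12\int c_z''\cdot B_\zeta[c_z,c_z]\dif t,\qquad R_{\zeta,\delta}(z)=\int c_z''\cdot B_\zeta[\ell_\delta,c_z]\dif t.
\]
We drop the index $\zeta$ when possible. By \eqref{eq:T},
\begin{equation}\label{eq:TRS}
T(z)=6R_z(z)-12S(z).
\end{equation}

\begin{lemma}\label{lem:law}
Let $\pi=\wick{S}+l$. The density $f_\zeta$ of $P_\zeta$ satisfies, in $L^2(\R^{2d})$,
\[
\sqrt{f_\zeta}=\sqrt{\varphi_{K_\zeta}}\,\big(1+\tfrac12\eps\pi\big)+O(\eps h^{1/2}).
\]
\end{lemma}

\subsection{Precision matrix}

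\begin{lemma}\label{lem:K}
Let $k_1(z)=-\beta\cdot a\beta+4\alpha\cdot\omega\beta$, with coefficients evaluated at $\zeta$.
\begin{itemize}
\item[(i)] $z\cdot Kz=|z|^2+hk_1(z)+O(h^2)|z|^2$.
\item[(ii)] For fixed $\delta$, $z\cdot(K_{\zeta+\Lambda\delta}-K_\zeta)z=-2\eps R_\delta(z)+O(\eps h^{1/2})|z|^2$.
\item[(iii)] If $p=5$, then $z\cdot Kz=|z|^2+hk_1+h^2k_2+O(h^3)|z|^2$, where $k_2$ is smooth in $\zeta$. At $\beta=0$,
\[
k_2=\tfrac65\alpha\cdot a'[v]\alpha+\tfrac{12}5\alpha\cdot a'[\alpha]v+\text{terms independent of }v.
\]
If also $d=1$, then
\[
k_2=\big(\tfrac65a^2+\tfrac{18}5a'v+\tfrac{12}5G'\big)\alpha^2+(a^2+a'v)\alpha\beta+\big(\tfrac13a^2-\tfrac12a'v-\tfrac13G'\big)\beta^2.
\]
\item[(iv)] If $p=7$, let $K^A$ be the matrix \eqref{eq:K} for the force $Av$. Then
\begin{align*}
z\cdot(K-K^A)z={}&h^2\big(\tfrac{12}5\alpha\cdot g\alpha+\alpha\cdot g\beta-\beta\cdot g\alpha-\tfrac13\beta\cdot g\beta\big)\\
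&+h^3\big(\alpha\cdot\dot g\alpha+\tfrac25\alpha\cdot\dot g\beta-\tfrac15\beta\cdot\dot g\alpha-\tfrac1{12}\beta\cdot\dot g\beta\big)+h^3k_3(z)+O(h^4)|z|^2,
\end{align*}
where $k_3(z)=2\int Ac_z'\cdot gc_z\dif t+\frac1{15}\omega\alpha\cdot(g+g^\top)\beta$.
\end{itemize}
\end{lemma}

\subsection{Error of a smooth scheme}

We call a family of maps $\Theta$ \emph{admissible} if, for $|z|\le h^{-\kappa}$,
\begin{equation}\label{eq:adm}
D\theta_\zeta(z)=J_\zeta+\eps\Gamma_\zeta[z,\cdot]+O(\eps h^{1/2})(1+|z|)^2,\qquad J_\zeta=I+O(h),
\end{equation}
where $J_\zeta=D\theta_\zeta(0)$, and $\Gamma_\zeta$ is independent of $h$ and grows polynomially. Write $\hat\Gamma(z)=z\cdot\Gamma[z,z]$.

\begin{lemma}\label{lem:error}
Consider an SG scheme with $\Psi^{-1}\circ\tau_h^{-1}=\Theta$ on $\{|\zeta|\le2h^{-\kappa}\}$, where $\Theta$ is admissible. Suppose that $K^0:=\Lambda\Omega^{-1}\Lambda=I+O(h)$, and that $M(y)=\Theta(\zeta)+\Lambda\mu$ with $\mu=O(h)$. Put $E=J^\top K^0J-K$. Then
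\[
\rho(\zeta)=\Big(\tfrac14|\mu-\eps\mu^*|^2+\tfrac18\|E\|^2+\tfrac32\eps^2\big\|S+\tfrac12\hat\Gamma\big\|^2\Big)^{1/2}+O(h^{1/2})\big(\eps+|\mu|+\|E\|\big).
\]
\end{lemma}

\begin{proposition}\label{prop:stab}
In cases (a), (b) and (c), $\Theta$ is admissible and $E=O(\eps h^{1/2})$. For $p=5$ and any $d$, the map \eqref{eq:Th3} is admissible, and with $\Omega=\Lambda^2$ it gives $E=O(h^2)$.
\end{proposition}

\subsection{Cubic form and asymmetry}

\begin{lemma}\label{lem:T}
We have
\[
T(z)=\begin{cases}
\beta\cdot D_v^2F[\beta,\beta]+\frac{36}5\big(\alpha\cdot D_v^2F[\alpha,\beta]-\beta\cdot D_v^2F[\alpha,\alpha]\big),&p=3,\\[2pt]
F_{xv}\big(\frac{324}{35}\alpha^3-\frac35\alpha\beta^2\big),&p=5,\ d=1,\\[2pt]
-\frac1{20}\beta\cdot D^2G[\beta,\beta]+\frac{27}{35}\beta\cdot D^2G[\alpha,\alpha]-\frac6{35}\alpha\cdot D^2G[\alpha,\beta],&p=7.
\end{cases}
\]
In each case $T_y=0$ only if $B_y=0$. For $d=1$, $\|T\|^2$ equals $F_{vv}^2$, $\frac{73}{1225}F_{xv}^2$ and $\frac1{300}F_{xx}^2$, respectively.
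\end{lemma}

For laws $P,P'$ on $\R^{2d}$, let $f$ and $f'$ be densities of $P$ and of the translate of $P'$ by $\delta$, with respect to a common measure. Define
\[
\mathcal A_\delta(P,P')=\int\frac{(f'-f)^3}{(f+f')^2},\qquad \psi_\delta^\pm=\pm3t_\pm^2-2t_\pm^3,\qquad t_\pm(z)=\tanh\Big(\frac{\delta\cdot z}2\pm\frac{|\delta|^2}4\Big),
\]
and put $\psi_\delta=\psi_\delta^-+\psi_\delta^+$.

\begin{lemma}\label{lem:asym}
\begin{itemize}
\item[(i)] Every SG scheme satisfies $\mathcal A_\delta(Q_\zeta,Q_{\zeta+\Lambda\delta})=0$.
\item[(ii)] For any four laws, put $r=H(P,Q)+H(P',Q')$ and $r_0=H(P,\gamma)+H(P',\gamma)$. Then
\[
\Big|\mathcal A_\delta(P,P')-\mathcal A_\delta(Q,Q')-\int\psi_\delta^-\dif(P-Q)-\int\psi_\delta^+\dif(P'-Q')\Big|\le Cr(r+r_0).
\]
\item[(iii)] For fixed $\delta$, $\mathcal A_\delta(P_\zeta,P_{\zeta+\Lambda\delta})=\eps j_\zeta(\delta)+O(\eps h^{1/2})$, where $j_\zeta(\delta)$ is continuous in $\zeta$. As $\delta\to0$,
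\[
j_\zeta(\delta)=\tfrac14T_\zeta(\delta)+O(|\delta|^4),\qquad \psi_\delta=-\tfrac12\wick{(\delta\cdot z)^3}+O(|\delta|^4),
\]
locally uniformly in $\zeta$ and in $L^2(\gamma)$, respectively.
\end{itemize}
\end{lemma}

\section{Discussion}\label{sec:disc}

The classification is complete for $d=1$, and for constant friction in all dimensions. For $d\ge2$, some forces satisfy neither the conditions of Theorem~\ref{thm:curv} nor those of Theorem~\ref{thm:upper}. An example is a force for which $\omega$ is a nonconstant affine function of $v$. For these we prove only $(c(F)+o(1))h^p\le\Err_h^*\le Ch^{p-1}$, and $c(F)$ may vanish when $p=5$.

The lower bounds concern complete observations. The upper bound of Theorem~\ref{thm:sample} passes to the positions alone, but we do not obtain their marginal likelihood in closed form. All results are asymptotic in $h$. We have not studied the long-time stability of the new schemes at a fixed step, or the finite-sample behavior of the minimizer of \eqref{eq:obj}.

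\section{Conclusion}\label{sec:concl}

For a Langevin equation with constant friction, one Gaussian step is enough to improve on the Hellinger error of Strang splitting by four powers of $h$, while keeping an explicit likelihood and a single covariance matrix. No further gain is possible within this class. What remains is the asymmetry between neighboring transition laws, which no injective change of variables can remove.

\appendix
\section{Appendix}

We first prove the technical results and then the main theorems.

\subsection{Proofs of results from Section~\ref{sec:tech}}

On paths with $c(0)=c'(0)=0$, the form $\int|\mathcal Lc|^2$ is an $O(h)$ perturbation of the squared norm $\int|c''|^2$. Under the constraints in \eqref{eq:K}, that norm is minimized by the cubic $c_z$. Hence the minimizer in \eqref{eq:K} is $c_z+O(h)|z|$. A further perturbation of the form, of size $r$, changes the minimum by its value at the old minimizer plus $O(r^2)|z|^2$. We use both facts repeatedly.

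\begin{proof}[Proof of Lemma~\ref{lem:law}]
Let $\bar x$ be the noiseless position and $u_t=h^{-3/2}(X_{ht}-\bar x_{ht})$. Then $P_\zeta$ is the law of $Z=(\sqrt{12}(u_1-u_1'/2),u_1')$, which has a density by hypoellipticity. For a new Wiener process $W$,
\[
\mathrm du_t'=(ha_tu_t'+h^2g_tu_t+q_t)\dif t+\mathrm dW_t,
\]
where $q_t$ is a Taylor remainder. The derivatives $D_v^2F$, $D_xD_vF$ and $D_x^2F$ enter $q_t$ with weights $h^{3/2}$, $h^{5/2}$ and $h^{7/2}$. Those with weight larger than $\eps$ vanish identically. As long as $|u|+|u'|\le h^{-\kappa}$, we therefore have
\[
q_t=\tfrac12\eps B_\zeta[u,u]+O(\eps h^{1/2})(1+|u_t|+|u_t'|)^3,\qquad |q_t|\le1.
\]
Set $q=0$ after the first exit from this region. The modified process has a Girsanov density $L_1$ with respect to the linear process ($q\equiv0$), and all moments of $L_1$ are bounded. The linear process has uniformly Gaussian tails. Thus the exit probability, and with it the effect of the modification, is smaller than every power of $h$.

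From $L_t=1+\int_0^tL_rq_r\cdot\mathrm dW_r$ we get $L_t-1=O(\eps)$ in $L^4$. Substituting this back gives, in $L^2$,
\[
L_1=1+\eps\mathcal I+O(\eps h^{1/2}),\qquad \mathcal I=\frac12\int B_\zeta[u,u]\cdot\mathrm dW.
\]
For the linear process, $Z$ is a linear image of white noise, and \eqref{eq:K} is the least squared norm of a preimage of $z$. Hence $Z\sim\mathcal N(0,K^{-1})$ and $z\cdot KZ=\int\mathcal Lc\cdot\mathrm dW$, where $c$ is the minimizer. Let $\tilde\pi(Z)=\E[\mathcal I\mid Z]$. By the Cameron--Martin formula,
\[
\E\tilde\pi(Z+z)=\E\big[\mathcal I\,e^{z\cdot KZ-z\cdot Kz/2}\big]=\frac12\int\mathcal Lc\cdot\big(B[c,c]+\E B[u,u]\big)\dif t.
\]
The right side is a cubic polynomial whose coefficients differ from those of $S+l$ by $O(h)$. Gaussian convolution is injective on $L^2(\varphi_K)$, and on cubic polynomials its inverse is $1-\frac12\tr(K^{-1}D^2)$. So $\tilde\pi$ is a cubic polynomial equal to $\pi+O(h)$.

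The modified law of $Z$ thus has density $\varphi_K(1+\eps\pi+r)$, with $r=O(\eps h^{1/2})$ in $L^2(\varphi_K)$. The inequality $|\sqrt{1+w}-1-w/2|\le\min(|w|,w^2)$ for $w\ge-1$ gives
\[
\big|\sqrt{1+\eps\pi+r}-1-\eps\pi/2\big|\le3|r|+4\eps^2\pi^2,
\]
which finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
(i) The first-order term is $-2h\int c_z''\cdot ac_z'$. The symmetric part of $a$ gives a total derivative and contributes $-h\beta\cdot a\beta$. Since $c_z'=(\frac32-6s^2)\alpha+t\beta$, we have $\int c_z''\cdot\omega c_z'=\beta\cdot\omega\alpha-\alpha\cdot\omega\beta=-2\alpha\cdot\omega\beta$.

(ii) Replacing $\zeta$ by $\zeta+\Lambda\delta$ moves the noiseless path by $(h^{3/2}(\ell_\delta+O(h)),\,h^{1/2}(\ell_\delta'+O(h)))$. With the weights found in the previous proof, $\mathcal Lc$ changes by $-\eps B[\ell_\delta,c]$ plus an operator of size $O(\eps h^{1/2})$ applied to $c$. Evaluating at the minimizer gives the claim.

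(iii) Here $a_t=a(m)+hs\,a'[v]+O(h^2)$ and $g_tc=a'[c]v+DG\,c+O(h)|c|$. So $k_2$ is the second-order coefficient for the constant matrix $a(m)$, plus
\[
-2\int c_z''\cdot\big(s\,a'[v]c_z'+a'[c_z]v+DG\,c_z\big)\dif t.
\]
For $d=1$ the former coefficient is $a^2\int c_z'^2$, because $\int c''c'$ is fixed by the constraints. Both formulas now follow from the scalar integrals
\[
\int c_z'^2=\tfrac65\alpha^2+\alpha\beta+\tfrac13\beta^2,\quad
\int sc_z''c_z'=-\tfrac35\alpha^2-\tfrac12\alpha\beta+\tfrac1{12}\beta^2,\quad
\int c_z''c_z=-\tfrac65\alpha^2+\tfrac16\beta^2.
\]

(iv) Now $g_t=g+hs\dot g+O(h^2)$. The minimizer for $K^A$ is $c=c_z+hc^1+O(h^2)|z|$. Its Euler--Lagrange equation gives $(c^1)''''=2\omega c_z'''=-24\omega\alpha$ with zero boundary data, so $c^1=-t^2(1-t)^2\omega\alpha$. We have
\[
z\cdot(K-K^A)z=-2h^2\int(c''-hAc')\cdot g_tc\dif t+O(h^4)|z|^2.
\]
The terms without $A$ follow from
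\begin{align*}
\int c_z''\cdot gc_z&=-\tfrac65\alpha\cdot g\alpha-\tfrac12\alpha\cdot g\beta+\tfrac12\beta\cdot g\alpha+\tfrac16\beta\cdot g\beta,\\
\int sc_z''\cdot\dot gc_z&=-\tfrac12\alpha\cdot\dot g\alpha-\tfrac15\alpha\cdot\dot g\beta+\tfrac1{10}\beta\cdot\dot g\alpha+\tfrac1{24}\beta\cdot\dot g\beta.
\end{align*}
After two integrations by parts, the terms with $c^1$ equal $-2h^3\int c^1\cdot(g+g^\top)c_z''=\frac{h^3}{15}\omega\alpha\cdot(g+g^\top)\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
On the ball $|z|\le h^{-\kappa}$, the density of $Q_\zeta$ is $q(z)=\varphi_{K^0}(\theta(z)-\mu)\det D\theta(z)$. Since $D\theta$ is uniformly close to $I$ there, the image of this ball contains the ball of half the radius. The mass of $Q_\zeta$ outside the ball is therefore smaller than every power of $h$. Inside it, \eqref{eq:adm} gives
\[
\log\frac q{\varphi_K}=\mu\cdot z-\tfrac12\wick{z\cdot Ez}-\tfrac12\eps\hat\Gamma(z)+\eps\tr\Gamma[z,\cdot]+O(h^{1/2})(\eps+|\mu|+\|E\|)(1+|z|)^C,
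\]
and the right side is uniformly small. Moreover, $\wick{\hat\Gamma}=\hat\Gamma-2\tr\Gamma[z,\cdot]-\sum_iz\cdot\Gamma[e_i,e_i]$. By Lemma~\ref{lem:law} and \eqref{eq:mu}, up to the stated error in $L^2$,
\[
\sqrt q-\sqrt{f_\zeta}=\tfrac12\sqrt{\varphi_I}\,\Big((\mu-\eps\mu^*)\cdot z-\tfrac12\wick{z\cdot Ez}-\eps\wick{(S+\tfrac12\hat\Gamma)}\Big).
\]
The three terms are orthogonal, and their norms give the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Rescaling multiplies $\Theta_1$ by a constant times $h^{-3/2}$, and $\Theta_2$ by $h^{-1/2}$. Each derivative in $m$ gains $h^{3/2}$, and each derivative in $v$ gains $h^{1/2}$. Consider the terms of $\Theta-\mathrm{id}$ with a factor $h^j$. In \eqref{eq:Th7}, their degree in $v$ is at most $j-2$ in the first component and $j-1$ in the second. Hence $D^2\theta=O(h^{7/2})$. In \eqref{eq:Th5}, and in \eqref{eq:Th3} when $p=5$, the degrees are at most $j-1$ and $j$, so $D^2\theta=O(h^{5/2})$. In case (c), $D^2\theta=O(h^{3/2})$. A further derivative gains at least $h^{1/2}$. This proves admissibility.

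Write $Jz=(\sqrt{12}(\alpha+\tilde\alpha),\beta+\tilde\beta)$. Then
\[
\tilde\alpha=(D_m\Theta_1-I)\alpha+h^{-1}D_v\Theta_1\beta,\qquad \tilde\beta=hD_m\Theta_2\alpha+(D_v\Theta_2-I)\beta.
\]

For \eqref{eq:Th3} with $D_v\omega\equiv0$, we find $\tilde\alpha=h\omega\beta/6$ and $\tilde\beta=-ha\beta/2$ up to $O(h^2)$. Thus $|Jz|^2=|z|^2+hk_1+O(h^2)$, and $E=O(h^2)$ by Lemma~\ref{lem:K}(i). This covers case (c) and the last assertion.

In case (b), up to $O(h^3)$,
\begin{align*}
\tilde\alpha&=\tfrac3{20}ha\beta+h^2\big(\tfrac3{20}a'v+\tfrac1{10}G'-\tfrac{17}{200}a^2\big)\alpha+h^2\big(\tfrac1{12}a'v-\tfrac1{30}a^2\big)\beta,\\
\tilde\beta&=-ha\big(\tfrac95\alpha+\tfrac12\beta\big)-\tfrac12h^2a'v\alpha-h^2\big(\tfrac14a'v+\tfrac7{75}a^2+\tfrac16G'\big)\beta.
\end{align*}
Expand $12(\alpha+\tilde\alpha)^2+(\beta+\tilde\beta)^2$. The term of order $h$ is $-ha\beta^2$, and the terms with $a'v$ and $G'$ are those of $h^2k_2$. The coefficients of $h^2a^2\alpha^2$, $h^2a^2\alpha\beta$ and $h^2a^2\beta^2$ are
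\[
-\tfrac{51}{25}+\tfrac{81}{25}=\tfrac65,\qquad-\tfrac45+\tfrac95=1,\qquad\tfrac{27}{100}+\tfrac14-\tfrac{14}{75}=\tfrac13.
\]
So $E=O(h^3)$ by Lemma~\ref{lem:K}(iii).

In case (a), $K^0=K^A$. First omit the terms with $AG$, $n_1$ and $n_2$ from \eqref{eq:Th7}. With the symmetric matrix $\bar g=\sum_iv_iD^2G_i$, up to $O(h^4)$,
\begin{align*}
\tilde\alpha&=h^2\big(\tfrac1{10}g\alpha+\tfrac1{24}g\beta\big)+h^3\big(\tfrac1{24}\dot g\alpha+\tfrac1{360}(6\dot g+\dot g^\top+\bar g)\beta\big),\\
\tilde\beta&=-h^2\big(\tfrac12g\alpha+\tfrac1{30}(4g+g^\top)\beta\big)-h^3\big(\tfrac1{30}(4\dot g+\bar g)\alpha+\tfrac1{24}\dot g\beta\big).
\end{align*}
In $24\alpha\cdot\tilde\alpha+2\beta\cdot\tilde\beta$ the terms with $\bar g$ cancel. What remains is exactly the two bracketed expressions in Lemma~\ref{lem:K}(iv), with their factors $h^2$ and $h^3$.

Let $h^2\alpha_2$ and $h^2\beta_2$ be the leading terms of $\tilde\alpha$ and $\tilde\beta$. The term $hk_1$ in $K^A$ contributes a further $h^3\tilde k$ to $Jz\cdot K^AJz$, where
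\[
\tilde k=-\beta\cdot(A+A^\top)\beta_2+4\alpha\cdot\omega\beta_2+4\alpha_2\cdot\omega\beta.
\]
The remaining discrepancy is $h^3(k_3-\tilde k)$, whose coefficients depend on $m$ only. At $\beta=0$ we have $k_3=A\alpha\cdot g\alpha$ and $\tilde k=-2\alpha\cdot\omega g\alpha$. Since $A^\top+2\omega=A$, there are a matrix $n_1(m)$ and a symmetric matrix $n_2(m)$ such that
\begin{equation}\label{eq:n12}
k_3-\tilde k=\alpha\cdot Ag\alpha+\alpha\cdot n_1\beta+\beta\cdot n_2\beta.
\end{equation}
For $d=1$ the left side is $Ag(\alpha^2-\beta^2/12)$. Up to $O(h^4)$, the omitted terms add $h^3(Ag\alpha+n_1\beta)/24$ to $\tilde\alpha$ and $h^3n_2\beta/2$ to $\tilde\beta$. They remove the discrepancy, so $E=O(h^4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Write $c_z=\ell_z/2+w$, where $w=w_1\alpha+w_2\beta$, $w_1=\frac32s-2s^3$ and $w_2=\frac12s^2+\frac18$. Then
\[
T=6\int w''\cdot\big(\tfrac14B[\ell_z,\ell_z]-B[w,w]\big)\dif t.
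\]
Terms that are odd in $s$ vanish. For $p=3$, use $\int w_1'^2=\frac65$, $\int w_2'^2=\frac1{12}$ and $\int w_1''w_1'w_2'=-\frac35$. For $p=7$, use
\[
\int\big(\tfrac14-w_1^2\big)=\tfrac9{70},\qquad\int\big(\tfrac14s^2-w_2^2\big)=-\tfrac1{120},\qquad\int w_1''\big(\tfrac14s-w_1w_2\big)=-\tfrac1{70}.
\]
For $p=5$ and $d=1$, the function $\ell_z^2/4-w^2$ vanishes at both endpoints. Integration by parts gives $T=72F_{xv}\,\alpha\int(\ell_z^2/4-w^2)$, and the first two integrals in the last display apply.

Suppose that $T_y=0$ and $p\in\{3,7\}$, and let $B$ stand for the relevant second derivative. Polarizing the part that is cubic in $\beta$ gives $\beta\cdot B[\alpha,\alpha]+2\alpha\cdot B[\alpha,\beta]=0$. The part that is linear in $\beta$ gives an independent relation between the same two quantities. Both vanish, so $B=0$. Finally, the binary cubic $\sum_jb_jz_1^{3-j}z_2^j$ has squared norm $b_0^2+(b_1^2+b_2^2)/3+b_3^2$. Substituting $\alpha=z_1/\sqrt{12}$ and $\beta=z_2$ gives the stated norms.
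\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:asym}]
(i) The law $Q_\zeta$ and the translate of $Q_{\zeta+\Lambda\delta}$ by $\delta$ are the images, under one Borel injection, of two Gaussian laws with the same covariance. A Borel injection has a Borel inverse on its range, so it preserves the integral. A point reflection exchanges the two Gaussian laws, and the integrand is antisymmetric in $(f,f')$.

(ii) With $t=(f'-f)/(f+f')$, the integrand has partial derivatives $-3t^2-2t^3$ in $f$ and $3t^2-2t^3$ in $f'$. For the pair $(\varphi_I(z),\varphi_I(z-\delta))$ these are $\psi_\delta^-(z)$ and $\psi_\delta^+(z-\delta)$. Regard
\[
\Phi_z=\frac{(f'-f)^3}{(f+f')^2}-\psi_\delta^-(z)f-\psi_\delta^+(z-\delta)f'
\]
as a function of $w=(\sqrt f,\sqrt{f'})$. It is homogeneous of degree two and smooth away from zero, so its gradient is Lipschitz, uniformly in $z$. The gradient vanishes on the ray through the point $w_0$ given by the Gaussian pair. Hence
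\[
|\Phi_z(w)-\Phi_z(\tilde w)|\le C|w-\tilde w|\big(|w-w_0|+|\tilde w-w_0|\big).
\]
Integrate against a measure dominating all the laws, and apply the Cauchy--Schwarz inequality.

(iii) By Lemmas~\ref{lem:law} and~\ref{lem:K}(ii), both $P_\zeta$ and $P_{\zeta+\Lambda\delta}$ lie within Hellinger distance $O(\eps)$ of $\mathcal N(0,K_\zeta^{-1})$. Up to $O(\eps h^{1/2})$ in $L^1$, their densities differ from $\varphi_{K_\zeta}$ by $\eps\pi\varphi_I$ and $\eps(\pi+\wick{R_\delta})\varphi_I$. Apply (ii) with $Q=Q'=\mathcal N(0,K_\zeta^{-1})$, for which $\mathcal A_\delta=0$. Since $r=O(\eps)$ and $r_0=O(h)$, we obtain the expansion with
\[
j_\zeta(\delta)=\E_\gamma[\psi_\delta\pi]+\E_\gamma[\psi_\delta^+\wick{R_\delta}].
\]
Taylor expansion of $\tanh$ gives, in $L^2(\gamma)$,
\[
\psi_\delta=\tfrac32|\delta|^2\,\delta\cdot z-\tfrac12(\delta\cdot z)^3+O(|\delta|^4),\qquad \psi_\delta^+=\tfrac34(\delta\cdot z)^2+O(|\delta|^3).
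\]
Therefore $j_\zeta(\delta)=-3S(\delta)+\frac32R_\delta(\delta)+O(|\delta|^4)$, and \eqref{eq:TRS} finishes the proof.
\end{proof}

\subsection{Proofs of results from Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a sequence of steps $h\to0$ and SG schemes with $\eps^{-2}\Err_h(Q_h)\to L<\infty$. We show that $L\ge c(F)$. On every compact set, the change of variables $\zeta_h$ and (A2) give $\int\rho^2\nu\dif\zeta\le(L+o(1))\eps^2$. In particular, $\rho=O(\eps)$ in $L^2_{\mathrm{loc}}$.

Apply Lemma~\ref{lem:asym} at $\zeta$ and $\zeta+\Lambda\delta$, multiply by a continuous compactly supported function $\chi(\zeta)$, and integrate. The remainder in part (ii) contributes $O(\eps h)$. In the term with $\psi_\delta^+$, shift the variable of integration by $\Lambda\delta$. This costs $o(\eps)$, because $\chi$ is uniformly continuous and $\psi_\delta^+$ is bounded. We obtain
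\begin{equation}\label{eq:dual}
\frac1\eps\int\chi(\zeta)\int\psi_\delta\dif(P_\zeta-Q_\zeta)\dif\zeta\longrightarrow\int\chi(\zeta)j_\zeta(\delta)\dif\zeta.
\end{equation}

Now let $0\le\chi\le1$ and put $I_\chi=\int\chi\|T\|^2\nu\dif\zeta$. Choose vectors $\delta_i$ whose cubes $\delta_i^{\otimes3}$ form a basis of the symmetric $3$-tensors, and write $\chi\nu T=\sum_i\chi_i\,\delta_i^{\otimes3}$. For $r>0$, define the bounded function
\[
U_r(\zeta,z)=-2r^{-3}\sum_i\chi_i(\zeta)\psi_{r\delta_i}(z).
\]
By the Cauchy--Schwarz inequality, with $\zeta$ ranging over the support of $\chi$,
\[
\Big|\iint U_r\dif(P_\zeta-Q_\zeta)\dif\zeta\Big|^2\le\int\rho^2\nu\dif\zeta\ \int\frac2\nu\int U_r^2\dif(P_\zeta+Q_\zeta)\dif\zeta.
\]
Both $P_\zeta$ and $Q_\zeta$ tend to $\gamma$ in total variation, in mean over this support. With \eqref{eq:dual}, we get
\[
\Big|2r^{-3}\sum_i\int\chi_i\,j_\zeta(r\delta_i)\dif\zeta\Big|^2\le4L\int\nu^{-1}\,\E_\gamma U_r^2\dif\zeta.
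\]
Let $r\to0$ and use Lemma~\ref{lem:asym}(iii). The left side tends to $I_\chi^2/4$. Since $U_r\to\chi\nu\wick{T}$, the right side tends to $24L\int\chi^2\|T\|^2\nu\le24LI_\chi$. Thus $L\ge I_\chi/96$, and letting $\chi$ increase to one gives $L\ge c(F)$. Positivity follows from Lemma~\ref{lem:T} and (A2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\zeta$ and $\delta$. By Proposition~\ref{prop:stab}, $J^\top K^0J=K+O(\eps h^{1/2})$ at both $\zeta$ and $\zeta+\Lambda\delta$. Also,
\[
J_{\zeta+\Lambda\delta}=D\theta_\zeta(\delta)=J_\zeta+\eps\Gamma[\delta,\cdot]+O(\eps h^{1/2}).
\]
Subtract the two relations, evaluate the quadratic forms at $\delta$, divide by $\eps$ and let $h\to0$. Lemma~\ref{lem:K}(ii) gives $\hat\Gamma(\delta)=-R_\delta(\delta)$. By \eqref{eq:TRS}, $S+\frac12\hat\Gamma=-T/12$.

Since $\hat\zeta-\zeta=O(h^6)$, the scheme has $\mu=\eps\mu^*+O(h^{9/2})$. Lemma~\ref{lem:error} now gives
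\[
\rho^2=\eps^2\Big(\frac{\|T_y\|^2}{96}+O(h^{1/2})\Big)\qquad\text{for }|y|\le h^{-\kappa}/2.
\]
By (A2), the polynomial factor in the remainder is integrable, and the remaining set has $\nu$-measure smaller than every power of $h$. Integration proves the expansion. Theorem~\ref{thm:lower} and Lemma~\ref{lem:T} give the other claims, since restoring $\sigma$ multiplies the second derivatives of $F$ by $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
For the upper bound take $\Omega=\Lambda^2$ and $M=\Theta(\hat\zeta)$. Use $\Theta=\mathrm{id}$ if $p=3$, and \eqref{eq:Th3} with the cut-off if $p=5$. Then $E=O(h^{(p-1)/2})$, and Lemma~\ref{lem:error} applies.

For the lower bound, absorb $\Omega$ into $\Psi$ so that $\Omega=I$, and regard $M$ as a function of $\zeta$. All estimates below are on a fixed compact set. Let $\mathcal K\subset\mathbb Z^{2d}$ be the set of sums of at most three of the vectors $e_i$, with repetition allowed. For $k,k'\in\mathcal K$, put
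\[
D_\zeta(k,k')=\min\big\{|M(\zeta+\Lambda k)-M(\zeta+\Lambda k')|^2,\,20\big\},\qquad r(\zeta)=\eps+\sum_{k\in\mathcal K}\rho(\zeta+\Lambda k).
\]
For two Gaussian laws with identity covariance, the squared distance between the means is $-8\log(1-H^2/2)$. After truncation, this is a Lipschitz function of $H$. In the coordinates centered at $\zeta$, the scheme started from the point labelled $\zeta+\Lambda k$ lies within $O(r)$ of $\mathcal N(k,K_\zeta^{-1})$, by Lemmas~\ref{lem:law} and~\ref{lem:K}(ii). Since $|k-k'|^2\le18$, it follows that
\begin{equation}\label{eq:dist}
D_\zeta(k,k')=(k-k')\cdot K_\zeta(k-k')+O(r).
\end{equation}
The field $\mathcal G_{ij}(\zeta)=\frac12(D_\zeta(0,e_i)+D_\zeta(0,e_j)-D_\zeta(e_i,e_j))$ is bounded, and $\mathcal G=K+O(r)$. Let $\nabla_if(\zeta)=f(\zeta+\Lambda e_i)-f(\zeta)$. Define the discrete form of Saint-Venant's compatibility operator,
\[
\mathcal R_{ijkl}\mathcal G=\nabla_i\nabla_k\mathcal G_{jl}+\nabla_j\nabla_l\mathcal G_{ik}-\nabla_i\nabla_l\mathcal G_{jk}-\nabla_j\nabla_k\mathcal G_{il}.
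\]

\emph{Step 1: $|\mathcal R\mathcal G|\le Cr^2$.} Since $\mathcal G$ is bounded, we may assume that $r(\zeta)$ is small. The truncation in \eqref{eq:dist} is then inactive. By polarization, the vectors $M_k=M(\zeta+\Lambda k)-M(\zeta)$ satisfy $M_k\cdot M_{k'}=k\cdot Kk'+O(r)$. The square matrix $U$ with columns $M_{e_i}$ has $U^\top U=K+O(r)$, so its inverse is bounded. Moreover, $w(k):=U^\top(M_k-Uk)=O(r)$. From $M_k=Uk+U^{-\top}w(k)$ we get, for $k$ a sum of at most two unit vectors,
\[
\mathcal G_{ij}(\zeta+\Lambda k)=(U^\top U)_{ij}+\nabla_iw_j(k)+\nabla_jw_i(k)+O(r^2),
\]
where the differences now act on $k$. Differences commute, so $\mathcal R$ annihilates everything except the remainder.

\emph{Step 2: averaging.} Let $\chi$ be smooth and compactly supported. If $p=3$, take $i$ to be a position index and $j,k,l$ velocity indices. If $p=5$, take $i,j,k$ to be position indices and $l$ a velocity index. Each second difference in $\mathcal R$, when moved onto $\chi$, is then $O(h^{(p-1)/2})$. Writing $K=\mathcal G+(K-\mathcal G)$, we obtain
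\begin{equation}\label{eq:avg}
\Big|\int\chi\,\mathcal RK\dif\zeta\Big|\le C\|r\|_{L^2}^2+Ch^{(p-1)/2}\|r\|_{L^2}.
\end{equation}
Suppose that $\Err_h(Q_h)=o(h^{p-1})$ along a sequence. Then $\|r\|_{L^2}=o(h^{(p-1)/2})$, and the right side of \eqref{eq:avg} is $o(h^{p-1})$.

\emph{Step 3: the left side.} Insert the expansion of Lemma~\ref{lem:K}(i) if $p=3$, and that of Lemma~\ref{lem:K}(iii) if $p=5$. After the differences are moved onto $\chi$, the remainder contributes $O(h^p)$. We number both position and velocity indices from $1$ to $d$. The position--velocity block of $K$ is $2h\omega/\sqrt{12}+O(h^2)$.

If $p=3$, the terms containing $\nabla_i$ are negligible, and
\[
h^{-2}\int\chi\,\mathcal RK\longrightarrow\frac2{\sqrt{12}}\int\chi\,\partial_{v_j}\big(\partial_{v_l}\omega_{ik}-\partial_{v_k}\omega_{il}\big)=\frac2{\sqrt{12}}\int\chi\,\partial_{v_j}\partial_{v_i}\omega_{lk}.
\]

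If $p=5$, write $k_2=\alpha\cdot\bar k\alpha$ at $\beta=0$, with $\bar k$ symmetric. The position block of $K$ is $I+h^2\bar k/12+O(h^3)$. Hence
\[
h^{-4}\int\chi\,\mathcal RK\longrightarrow12^{-3/2}\int\chi\,\big(\partial_i\bar C^l_{jk}-\partial_j\bar C^l_{ik}\big),\qquad \bar C^l_{jk}=2\partial_k\omega_{jl}+2\partial_j\omega_{kl}-\partial_{v_l}\bar k_{jk}.
\]
The middle term of $\bar C^l$ cancels in the limit and is included to make $\bar C^l$ symmetric. By Lemma~\ref{lem:K}(iii),
\[
\alpha\cdot\bar C^l\alpha=2\alpha\cdot a'[\alpha]e_l-2e_l\cdot a'[\alpha]\alpha-\tfrac65\alpha\cdot a'[e_l]\alpha-\tfrac{12}5\alpha\cdot a'[\alpha]e_l=-\tfrac25\alpha\cdot C^l\alpha.
\]
Under (i) or (ii), some choice of indices and of $\chi$ gives a nonzero limit. This contradicts Step 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We use the standard Hellinger process argument \citep[Chapter~V]{JS}. Work under $P^N$. Let $\rho_k$ be the Hellinger distance between the two kernels at $Y_{kh}$. Let $L_k$ be the density of the absolutely continuous part of $Q^k$ with respect to $P^k$. Then $\TV(P^N,Q^N)=\E(1-L_N)^+$, the process $L$ is a supermartingale, and
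\[
\E\big[\sqrt{L_{k+1}}\mid Y_0,\dots,Y_{kh}\big]=\sqrt{L_k}\,(1-\rho_k^2/2).
\]

For the upper bound, let $\vartheta$ be the first $k$ with $L_k\ge4$, or $N$ if there is none. By stationarity, $1-\E\sqrt{L_\vartheta}\le N\Err_h$, and so $\E(\sqrt{L_\vartheta}-1)^2\le2N\Err_h$. Consequently,
\[
\TV\le P^N(\vartheta<N)+2\,\E|\sqrt{L_\vartheta}-1|\le2N\Err_h+2\sqrt{2N\Err_h}.
\]
Theorem~\ref{thm:upper} and $\TV\le1$ give the claim.

For the lower bound, $\sqrt{L_k}\exp(\frac12\sum_{i<k}\rho_i^2)$ is a supermartingale. Hence, for every $w>0$,
\[
1-\TV=\E\min(1,L_N)\le e^{-w/2}+P^N\Big(\sum_{k<N}\rho_k^2<w\Big).
\]
It remains to show that $\sum_{k<N}\rho_k^2\ge cN\eps^2$ with probability tending to one.

Since $T\not\equiv0$, Lemma~\ref{lem:asym}(iii) provides $\delta$ and a ball $\mathcal B$ such that $|j_\zeta(\delta)|$ is bounded below on a neighborhood of $\overline{\mathcal B}$. By part (ii), $\mathcal A_\delta$ is Lipschitz for $H$. Part (i) then implies that, on this neighborhood and for small $h$,
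\begin{equation}\label{eq:half}
\max\{\rho(\zeta),\rho(\zeta+\Lambda\delta)\}\ge c_1\eps
\end{equation}
for every SG scheme.

Start the diffusion at $y\in\mathcal B$ with label $\zeta$, and put $\zeta^+=\zeta_h(\tau_h^{-1}\zeta)$. The variable $\Lambda^{-1}(\zeta_h(Y_h)-\zeta^+)$ is the image of a variable with law $P_\zeta$ under a map that converges, in $C^1$ on compact sets, to $(\alpha,\beta)\mapsto(\alpha+\beta,\beta)$. Its law therefore converges in total variation to a nondegenerate Gaussian law, uniformly in $y\in\mathcal B$. By \eqref{eq:half}, the set $\{|z|\le1+|\delta|:\rho(\zeta^++\Lambda z)\ge c_1\eps\}$ has at least half the volume of the unit ball. Thus
\[
P^N(\rho_{k+1}\ge c_1\eps\mid Y_0,\dots,Y_{kh})\ge c_2\mathbf 1_{\mathcal B}(Y_{kh})
\]
for some $c_2>0$.

Take a nonzero continuous function $\chi$ with $0\le\chi\le\mathbf 1_{\mathcal B}$. By stationarity and path continuity, $N^{-1}\sum_{k<N}\chi(Y_{kh})$ differs from the time average of $\chi(Y_t)$ over $[0,Nh]$ by $o(1)$ in $L^1$. By (A3) it converges in probability to $\int\chi\dif\nu>0$. The law of large numbers for bounded martingale differences now shows that, with probability tending to one, a fixed positive fraction of the $\rho_k$ are at least $c_1\eps$.

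For the SS schemes of Section~\ref{sec:kramers}, the next proof gives $\Err_h=O(h^3)$ and $\rho^2\ge ch^3$ on a ball. The same two bounds then hold with exponent $3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $\Theta$ be the inverse half-step flow of $(0,\mathbf N)$, written in the coordinates $\zeta$. In the original coordinates it has the form $(x,v+hr_h(x,v))$. The function $r_h$ is affine in $v$ if $p\ge5$, and its coefficient of $v$ is constant if $p=7$. Since $\tau_h$ acts on the rescaled variables as a fixed linear map, the count in the proof of Proposition~\ref{prop:stab} shows that $\Theta$ is admissible. The noiseless SS step has local error $O(h^3)$, so $\mu=O(h^{3/2})$.

(i) Up to $O(h^2)$, we have $\tilde\alpha=hn\beta/4$ and $\tilde\beta=-hn\beta/2$. Apply Lemma~\ref{lem:K}(i) both to $F$ and to its linear part. This gives
\[
z\cdot Ez=6h\,\alpha\cdot n\beta-2h\,\alpha\cdot(n-n^\top)\beta+O(h^2)|z|^2=2h\,\alpha\cdot(2n+n^\top)\beta+O(h^2)|z|^2.
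\]
So $\|E\|^2=h^2\|2n+n^\top\|^2/6+O(h^3)$. Apply Lemma~\ref{lem:error} and integrate as in the proof of Theorem~\ref{thm:upper}. The map $n\mapsto2n+n^\top$ is injective, which gives positivity.

(ii) Now $p=7$ and $E=O(h^2)$. In the noiseless equation, the contribution of $\mathbf N$ to the position is
\[
\int_0^h\big((h-t)I+\tfrac12(h-t)^2A_v\big)(\mathbf N+tD_x\mathbf N\,v)\dif t+O(h^4).
\]
In the scheme it is $\frac h2(hI+\frac12h^2A_v)\mathbf N+O(h^4)$. The difference is $\frac{h^3}{12}(2D_x\mathbf N\,v-A_v\mathbf N)+O(h^4)$, and the velocity error is $O(h^3)$. Hence $|\mu|^2=\frac{h^3}{12}|2D_x\mathbf N\,v-A_v\mathbf N|^2+O(h^4)$, and Lemma~\ref{lem:error} applies. The integral is positive because $D_x\mathbf N\not\equiv0$.

(iii) Fix $y$, and consider a subsequence along which $\rho=O(\eps)$. The Gaussian law $Q_\zeta$ then has mean $O(\eps)$ and precision $K+O(\eps)$. Up to $o(\eps)$ in $L^2$, its root density is $\sqrt{\varphi_K}(1+\eps q)$, where $q$ is a polynomial of degree at most two with bounded coefficients. By Lemma~\ref{lem:law} and orthogonality, $\liminf\eps^{-2}\rho^2\ge\frac32\|S_y\|^2$. Direct integration gives
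\[
2S=F_{xx}\big(-\tfrac65\alpha^3-\tfrac35\alpha^2\beta+\tfrac1{15}\alpha\beta^2+\tfrac1{20}\beta^3\big),\qquad \tfrac32\|S\|^2=\frac{139}{86400}F_{xx}^2=\frac{139}3\cdot\frac{\|T\|^2}{96}.
\]
Fatou's lemma completes the proof.
\end{proof}

\end{document}
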